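# Bounded Rationality and Disagreement: A Sharp Criterion and a Symmetry Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when agents with different misspecified models come to disagree in the learning framework of Bohren and Hauser (2017). There are two states and any finite number of types. Belief updates are bounded, every observation remains possible, and some evidence moves all types in the same direction. Over this class of environments, we identify the weakest condition on behavior at certainty that guarantees that a locally stable outcome is reached. We then show that the condition holds automatically when types treat the two states symmetrically at certainty and an explicit regularity condition is met. In that case, barring zero drifts, an outcome arises with positive probability, from any initial beliefs, if and only if it is locally stable. In social learning with symmetric perceptions, regularity holds for almost every profile of beliefs about the population. The characterization survives small asymmetries. Its proof rests on the Borsuk–Ulam theorem.

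KEYWORDS: Social learning, model misspecification, disagreement, global stability

## 1 Introduction

People who watch the same events can become certain of opposite conclusions. One reader discounts news that contradicts her, another mistakes imitation for independent evidence, and a third overcorrects for that mistake. To predict which divisions will emerge, we need to know two things about each possible division: whether it sustains itself once it has formed, and whether a shared history can form it.

Bohren and Hauser (2017) answer the first question. An outcome is locally stable when each type's expected update, evaluated at that outcome, points toward it. Their Theorem 1 shows that a locally stable *agreement* outcome arises with positive probability. For *disagreement*, it also requires the types to satisfy a "total informativeness rank." The authors leave the remaining outcomes undetermined and regard a general necessary and sufficient condition as out of reach. The published version (Bohren and Hauser 2021) develops further sufficient conditions, maximal accessibility and separability. These ask for a mixture of observations that drives the camps apart, either at an agreement outcome or, with more types, along a chain of adjacent outcomes.

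All of these conditions use only the *certainty data*: the updates and probabilities that apply when every type is sure of one state or the other. Our first result (Theorem 1) determines exactly what such data imply. We associate with them a deterministic system that describes long runs of evidence. A locally stable outcome that is reachable in this system arises from every initial belief. If it is not reachable, then it arises in one environment with the given data and not in another. The result covers every environment with bounded updates, full support, limits at certainty, and two observations whose direction all types agree on.

Our main result (Theorem 2) closes the gap when types treat the states symmetrically at certainty. Under a regularity condition, *every* outcome is then reachable, for any number of types. Provided no expected update at certainty is zero, local stability is therefore necessary and sufficient, and no ranking of types is needed. Regularity is checked by computing one path and the rank of one matrix, and it holds generically (Theorem 3).

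The argument is topological. Under symmetry, reversing all the evidence reverses all beliefs. The Borsuk–Ulam theorem then yields a nontrivial sequence of runs that returns every type to indifference at the same moment. We arrange for this sequence to begin with a block that can be adjusted in all directions. Small adjustments of that block put the types on any prescribed sides.

We give three applications. The first characterizes limit beliefs with any number of levels of reasoning. The second treats heterogeneous confirmation bias and shows that partisan slant can overturn the result. The third exhibits a globally stable disagreement toward which no mixture of observations points at any other outcome.

Local stability arguments of the kind in our Lemma 3 are due to Smith and Sørensen (2000), Bohren (2016) and Bohren and Hauser (2017). Esponda, Pouzo and Yamamoto (2021), Fudenberg, Lanzani and Strack (2021) and Frick, Iijima and Ishii (2023) study the convergence of a single misspecified belief, where the problem of separating types does not arise. Replacing a random walk by a piecewise linear path is a standard device (Fayolle, Malyshev and Menshikov 1995). Applying Borsuk–Ulam to sequences of signed durations goes back to the theorem of Hobby and Rice (1965) and its proof by Pinkus (1976). The principle that oddness and a rank condition give controllability is due to Brunovský (1976); see also Sussmann (1987). Those results concern smooth vector fields near a point. Our velocities are discontinuous, and we give a direct proof.

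Section 2 describes the framework, Section 3 contains the main results, and Section 4 the applications. The remaining proofs are in the Appendix.

## 2 The Framework

### 2.1 The Model

**Information and types.** The state is $L$ or $R$, and we take the true state to be $R$. Agents act in sequence, each choosing $L$ or $R$ in an attempt to match the state. An agent sees a private signal and the history of actions and of binary public signals $\sigma\in\{\sigma_L,\sigma_R\}$.

Types are drawn independently from a distribution $\pi$ on a finite set. An *autarkic* type uses only her private signal and takes each action with positive probability. The *sociable* types $\theta_1,\dots,\theta_k$ also learn from the history. Type $\theta_i$ has a perceived type distribution $\hat\pi^i$ and perceived signal distributions. The latter may depend on her current belief.

**Beliefs.** Let $x_i$ be $\theta_i$'s log likelihood ratio of $L$ to $R$ given the history, and let $x=(x_1,\dots,x_k)$. The common prior is $x=0$. Each period produces an observation $o$ from a finite set $O$. Its true probability is $\psi(o|x)$, and $\theta_i$ believes that its probability in state $\omega$ is $\hat\psi_i(o|\omega,x)$. Hence
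$$
x_{t+1}=x_t+g(o_t,x_t),\qquad g_i(o,x)=\log\frac{\hat\psi_i(o|L,x)}{\hat\psi_i(o|R,x)} .
$$

A *stationary vector* is a sign vector $c\in\{-1,+1\}^k$. It stands for the outcome in which $\theta_i$ is certain of $L$ if $c_i=+1$ and of $R$ if $c_i=-1$. We write $x\to c$ when $c_ix_i\to\infty$ for every $i$. The two constant vectors are *agreement* vectors, and the others are *disagreement* vectors. Throughout, $\|\cdot\|$ is the maximum norm.

An *environment* is any triple $(O,g,\psi)$ that satisfies the following assumptions for some $0<\underline g\le\bar g$.

**Assumption 1.** $\|g\|\le\bar g$, and $\psi$ is bounded away from zero.

**Assumption 2.** There are observations $o^+,o^-$ with $g_i(o^+,x)\ge\underline g$ and $g_i(o^-,x)\le-\underline g$ for all $i$ and $x$.

**Assumption 3.** As $x\to c$, the functions $g(o,x)$ and $\psi(o|x)$ have limits $g(o,c)$ and $\psi(o|c)$.

These limits are the *certainty data*. We need no continuity at interior beliefs.

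### 2.2 Examples

Suppose that perceptions are continuous in an agent's own belief, up to and including certainty, and that no signal is regarded as conclusive. Then the assumptions hold in the two settings used in the applications of Bohren and Hauser (2017).

**Social learning.** Autarkic types are present, and each sociable type believes that they are present and that their actions are informative. An observation is an action together with a public signal, with $o^+=(L,\sigma_L)$ and $o^-=(R,\sigma_R)$. The public signal may be uninformative.

**Individual learning.** Private signals are uninformative and are believed to be so, while every type regards the public signal as informative. Here $O=\{\sigma_L,\sigma_R\}$.

## 3 Learning Dynamics

### 3.1 The Likelihood Ratio Near Certainty

Let $\gamma(x)=\sum_o\psi(o|x)g(o,x)$ be the expected update. As in Bohren and Hauser (2017), the locally stable set is
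$$
\Lambda=\{c:\ c_i\gamma_i(c)>0\text{ for all }i\}.
$$
The data are *identified* if $\gamma_i(c)\ne0$ for all $i$ and $c$. A vector $c$ *arises* from an initial belief if $x_t\to c$ with positive probability. It is *globally stable* if it arises from every initial belief in $\mathbb R^k$.

Write $u(c)=g(o^+,c)$ and $d(c)=-g(o^-,c)$, and let $K_c=\{x:c_ix_i>0\text{ for all }i\}$ be the open orthant of $c$.

An *upward sweep* is the path that has velocity $u(c)$ while its signs are $c$, with a zero coordinate counted as positive. Every coordinate rises and so changes sign at most once. The path is therefore well defined and piecewise linear. A *downward sweep* has velocity $-d(c)$, with a zero coordinate counted as negative. Starting from $x$, let $\varphi_t(x)$ be the position after an upward sweep of duration $t$ if $t\ge0$, and after a downward sweep of duration $|t|$ if $t<0$. Note that $\varphi_{-t}$ is generally not the inverse of $\varphi_t$.

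**Definition 1 (Reachability).** A *move* is either a sweep $x\mapsto\varphi_t(x)$ or a shift $x\mapsto x+t\,g(o,c)$, where $t>0$ and both endpoints of the shift lie in $K_c$. A stationary vector $c$ is *reachable* if finitely many moves lead from the origin into $K_c$.

Reachability depends only on the certainty data.

### 3.2 Main Results

**What the Certainty Data Imply.**

**Theorem 1.** *Assume Assumptions 1–3, and let $c$ be a stationary vector.*

1. *If $c\in\Lambda$ and $c$ is reachable, then $c$ is globally stable.*
2. *If $c_i\gamma_i(c)<0$ for some $i$, then $c$ arises from no initial belief.*
3. *If $c\in\Lambda$ and $c$ is not reachable, then there are two environments with these certainty data and continuous updates such that $c$ arises from the common prior in one and not in the other.*

For identified data, then, $c$ is globally stable in every environment with those data if and only if it is locally stable and reachable. Part 3 ranges over all environments in the sense of Section 2.1. We do not claim that the two environments can always be derived from social learning primitives.

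Agreement vectors are reached by one sweep, so the known characterization of correct and incorrect learning is a special case. Chains of adjacent outcomes are also covered. Suppose that, at a reachable vector $c$, some mixture of observations points into an adjacent orthant. Follow that mixture by small shifts until the coordinate that must change sign is nearly zero, and finish with a short sweep.

The total informativeness rank implies that, at one agreement vector, $d_j/u_j<d_i/u_i$ whenever $c_j=+1$ and $c_i=-1$. If $k=2$, or if each type's updates depend only on her own belief, a sweep into that agreement orthant and a sweep back then reach $K_c$. In other cases, the first type to change sides can alter the others' updates, and the rank need not suffice under Assumptions 1–3. Appendix A.5 gives an example.

**Symmetric Environments.**

**Definition 2 (Symmetry).** The data are *symmetric* if $d(c)=u(-c)$ for every $c$.

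This restricts only the interpretation of $o^+$ and $o^-$ at certainty. The true distribution $\psi$, the other observations and all updates at interior beliefs may be asymmetric.

Symmetry alone cannot be enough, since two identical types never separate. To exclude such degeneracies, sweep down from the origin for one unit of time, and then sweep up until every coordinate is positive. We call this the *test path*. Suppose that no two types cross zero simultaneously on the way up, and number the types in their order of crossing. Let $c^j$ be the vector whose first $j$ entries are $+1$ and whose other entries are $-1$. For $p,q\in\mathbb R^{k+1}$, indexed by $0,\dots,k$, define
$$
X^j=\sum_{l=0}^{j}\big(p_l\,u(c^l)-q_l\,d(c^l)\big),\qquad
T(p,q)=\big(X^0_1,X^1_2,\dots,X^{k-1}_k;\ X^k\big)\in\mathbb R^{2k}. \tag{1}
$$
Here $p_l$ and $q_l$ represent the times spent moving up and down in the orthant of $c^l$. The first $k$ components of $T$ vanish when each type crosses on schedule. The last $k$ give the final position.

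**Definition 3 (Regularity).** The data are *regular* if the test path has no simultaneous crossings and the linear map $T$ is onto.

**Theorem 2.** *Assume Assumptions 1–3, and let the data be symmetric and regular. Then every stationary vector is reachable by at most $2(k+1)^2$ sweeps, so every vector in $\Lambda$ is globally stable. If the data are also identified, then from every initial belief:*

- *A stationary vector arises if and only if it belongs to $\Lambda$.*
- *Beliefs converge to disagreement with positive probability if and only if $\Lambda$ contains a disagreement vector.*
- *The belief vector almost surely fails to converge in $[-\infty,\infty]^k$ if and only if $\Lambda$ is empty.*

*The same conclusions hold for all data sufficiently close to these, whether symmetric or not.*

**Regularity Is Generic.** Call symmetric data *independent* if $u_i(c)$ depends only on $c_i$. In that case, let $a_i$ be its value when $c_i=-1$ and $b_i$ its value when $c_i=+1$. These measure how strongly a convinced agent reacts to contrary and to confirming evidence.

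In social learning, say that *perceptions are symmetric* if each sociable type $\theta_i$ satisfies two conditions at certainty.

- She believes that autarkic type $l$ matches the state with a probability $\alpha_{il}\in(1/2,1)$, which depends neither on the state nor on $c_i$.
- She assigns log likelihood ratio $\beta_i(c_i)\ge0$ to $\sigma_L$ and $-\beta_i(-c_i)$ to $\sigma_R$.

Let $\Pi$ be the set of profiles $(\hat\pi^1,\dots,\hat\pi^k)$ of distributions on sociable and autarkic types that each give autarkic types positive weight. At $c$, a sociable type plays $L$ exactly when her sign is positive. Thus, with $m_i(c)=\sum_{j:c_j=+1}\hat\pi^i(\theta_j)$,
$$
u_i(c)=\log\frac{m_i(c)+\sum_l\hat\pi^i(l)\,\alpha_{il}}{m_i(c)+\sum_l\hat\pi^i(l)\,(1-\alpha_{il})}+\beta_i(c_i). \tag{2}
$$
The same computation for $(R,\sigma_R)$ gives $d_i(c)=u_i(-c)$, so the data are symmetric.

**Theorem 3.**

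1. *Independent symmetric data are regular if and only if the ratios $b_i/a_i$ are pairwise distinct.*
2. *Symmetric data are regular for all $u\in(0,\infty)^{k2^k}$ outside a closed set of measure zero.*
3. *In social learning with symmetric perceptions, fix all primitives other than the perceived type distributions. Then the data are regular for all profiles in $\Pi$ outside a relatively closed set of measure zero.*

### 3.3 Proof of Theorems 1 and 2

We use five lemmas. The first shows that sweeps are stable, although their velocities are discontinuous. Let $\operatorname{sgn}y$ denote the sign vector of $y$.

**Lemma 1.** *Let $x(\cdot)$ be an upward sweep. Let $y:[0,\tau]\to\mathbb R^k$ be continuous and piecewise linear, with all slopes in $[\underline g,\bar g]$. Put*
$$
\delta=\|x(0)-y(0)\|+\int_0^\tau\|\dot y(t)-u(\operatorname{sgn}y(t))\|\,dt .
$$
*Then $\|x(t)-y(t)\|\le(1+\bar g/\underline g)^k\delta$ on $[0,\tau]$. The analogous bound holds for downward sweeps. Moreover, $\varphi_t(x)$ is continuous in $(t,x)$, and each $\varphi_t$ is a homeomorphism of $\mathbb R^k$.*

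Long runs of identical observations therefore imitate moves, whatever happens at interior beliefs.

**Lemma 2.** *Suppose that finitely many moves lead from the origin to $z$. From any initial belief, there are finite histories $h_1,h_2,\dots$ such that the belief after $h_n$ is $nz+o(n)$.*

The next lemma is the local stability result of Bohren and Hauser (2017), in the form we need.

**Lemma 3.** *If $c\in\Lambda$, there is an $M$ with the following property. From any $x$ with $\min_ic_ix_i\ge M$, with probability at least $1/2$, beliefs converge to $c$ without entering $[-1,1]^k$. If $c_i\gamma_i(c)<0$ for some $i$, then $c$ arises from no initial belief.*

Part 1 of Theorem 1 follows. Take $z\in K_c$ in Lemma 2. For large $n$, the history $h_n$ leads to a belief with $\min_ic_ix_i\ge M$. This history has positive probability by Assumption 1, and Lemma 3 applies. Part 2 is contained in Lemma 3, and part 3 is proved in Appendix A.2.

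For Theorem 2, given $w\in\mathbb R^m$, write $\Phi_w=\varphi_{w_m}\circ\dots\circ\varphi_{w_1}$. Let $W_m=\{\Phi_w(0):w\in\mathbb R^m\}$ be the set of endpoints of at most $m$ sweeps from the origin. Regularity makes one of these sets full-dimensional.

**Lemma 4.** *If the data are regular, then $W_{2k+2}$ has nonempty interior.*

Symmetry turns this local fact into a global one. We use the Borsuk–Ulam theorem (Borsuk 1933): a continuous map $F$ from the unit sphere $S^k\subset\mathbb R^{k+1}$ to $\mathbb R^k$ with $F(-z)=-F(z)$ has a zero.

**Lemma 5.** *If the data are symmetric and $W_m$ has nonempty interior, then $W_{(k+1)m}=\mathbb R^k$.*

*Proof.* Velocities depend only on signs, so $\varphi_{\lambda t}(\lambda x)=\lambda\varphi_t(x)$ for $\lambda\ge0$. By symmetry, the negative of an upward sweep is a downward sweep, and conversely. The identity therefore holds for all real $\lambda$, and
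$$
\Phi_{\lambda w}(\lambda x)=\lambda\Phi_w(x)\qquad(\lambda\in\mathbb R). \tag{3}
$$
In particular, $\lambda W_m=W_m$ for every $\lambda\neq0$.

Choose $w$ such that $\Phi_w(0)$ is interior to $W_m$. For $z\in S^k$, define
$$
F(z)=\Phi_{z_{k+1}w}\circ\dots\circ\Phi_{z_1w}(0).
$$
This map is continuous by Lemma 1 and odd by (3). Hence $F(z)=0$ for some $z\in S^k$.

Let $j$ be the first index with $z_j\ne0$. The blocks before $j$ are the identity. Block $j$ takes the origin to $z_j\Phi_w(0)$, which is interior to $W_m$. The blocks after $j$ compose to a homeomorphism $\Psi$ that sends this point to $0$. Thus $\Psi(W_m)$ is a neighborhood of $0$.

Since $\Psi$ consists of at most $km$ sweeps, $\Psi(W_m)\subset W_{(k+1)m}$. The latter set is a cone by (3), so it is all of $\mathbb R^k$. ∎

Lemmas 4 and 5 show that at most $2(k+1)^2$ sweeps reach every orthant. Parts 1 and 2 of Theorem 1 then give global stability and the first two bullets of Theorem 2.

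For the third bullet, Assumption 1 implies that $o^+$ occurs infinitely often almost surely. Each occurrence moves every coordinate by at least $\underline g$, so no coordinate has a finite limit. Any limit is therefore a stationary vector, and the first bullet applies.

Finally, fix for each $c$ a sequence of sweeps that ends in $K_c$. Apply Lemma 1, with slightly wider bounds $\underline g,\bar g$, taking $y$ to be a sweep for perturbed data. This shows that the endpoints depend continuously on the data. The orthants are open and finite in number, so all of them remain reachable for nearby data. Identification is also an open condition. This completes the proof of Theorem 2.

## 4 Applications

### 4.1 Many Levels of Reasoning

**Set-up.** Bohren and Hauser (2017) solve a model with two sociable levels. We allow any number. Private signals are read correctly, and there is no public signal. Autarkic agents have share $\pi_A>0$ and match the state with probability $\alpha\in(1/2,1)$ in both states.

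Type $\theta_1$ believes that everyone is autarkic. For $i\ge2$, type $\theta_i$ believes that a share $s_i\in(0,1)$ of agents are $\theta_{i-1}$ and that the rest are autarkic. Set $\kappa_1=1$ and, for $i\ge2$,
$$
\kappa_i=\log\frac{s_i+(1-s_i)\alpha}{s_i+(1-s_i)(1-\alpha)}\Big/\log\frac{\alpha}{1-\alpha}\ \in(0,1).
$$

**Asymptotic Learning.** At $c$, action $L$ has true probability $f(c)=\pi_A(1-\alpha)+\sum_{j:c_j=+1}\pi(\theta_j)$. Define
$$
\Gamma_i(c)=\log\frac{f(c)}{1-f(c)}+c_{i-1}\log\kappa_i ,
$$
where the last term is zero for $i=1$.

**Theorem 4.** *The data are symmetric and regular whenever $s_2<\dots<s_k$, and also for almost every $(s_2,\dots,s_k)$. In these cases, if no $\Gamma_i(c)$ is zero, then from any initial belief, $c$ arises if and only if $c_i\Gamma_i(c)>0$ for all $i$.*

A level with small $\kappa_i$ discounts the herd so heavily that she ends up opposing the level below her. Limit beliefs can therefore alternate as one moves up the hierarchy.

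### 4.2 Confirmation Bias and Partisan Bias

**Set-up.** Consider individual learning from a public signal that matches the state with probability $\alpha\in(1/2,1)$ in both states. In the spirit of Rabin and Schrag (1999), a type who is certain reads a confirming signal correctly, with strength $b=\log\frac{\alpha}{1-\alpha}$. She reads a contrary signal with strength $a_i\in(0,b)$. Suppose that the $a_i$ are distinct and that none equals $b(1-\alpha)/\alpha$. Call $\theta_i$ *severely biased* if $a_i<b(1-\alpha)/\alpha$.

**Asymptotic Learning.** The data are independent and symmetric, and they are regular by Theorem 3. When $c_i=-1$, we have $\gamma_i(c)=(1-\alpha)a_i-\alpha b<0$. When $c_i=+1$, we have $\gamma_i(c)=(1-\alpha)b-\alpha a_i$.

By Theorem 2, *every* subset of the severely biased types is, with positive probability, exactly the set of types who learn the wrong state. No other set is. The total informativeness rank covers only divisions at a threshold level of bias.

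**The Role of Symmetry.** Now give two types opposite partisan slants. Let
$$
u_i(c)=2+c_i+\eta_i,\qquad d_i(c)=2-c_i-\eta_i,\qquad \eta_1=-\eta_2\in(0,3/5),
$$
and let $\sigma_L$ have true probability $2/5$. Then $\gamma_i(c)=c_i+\eta_i-2/5$, so $(-1,+1)\in\Lambda$.

Whenever $x_1=x_2$, type 1 rises faster and falls more slowly than type 2. Sweeps thus preserve $x_1\ge x_2$, and $(-1,+1)$ is not reachable. In the first environment of Appendix A.2 it does not arise from the common prior. That environment is itself an individual learning model here, since each type's updates depend only on her own belief. So symmetry cannot simply be dropped.

### 4.3 Misperceived Populations

**Set-up.** Signals are as in Section 4.1, and there are three sociable types. Type $\theta_i$ believes that $\theta_j$ has share $\varepsilon B_{ij}$ and that all remaining agents are autarkic, where
$$
B=\begin{pmatrix}2&4&4\\4&4&4\\7&6&2\end{pmatrix}.
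$$
Let $c^*=(+1,-1,+1)$. A mixture of actions *points toward $c^*$ at $c$* if its average update at $c$ lies in $K_{c^*}$.

**Theorem 5.** *For small $\varepsilon>0$, there are a true type distribution and a neighborhood in $\Pi$ of these perceived distributions with the following properties. Throughout the neighborhood, $c^*\in\Lambda$, and no mixture of actions points toward $c^*$ at any other stationary vector. Yet $c^*$ is globally stable for almost every profile in the neighborhood.*

No criterion that looks for a separating mixture at some other outcome can detect this disagreement.

## 5 Conclusion

Reachability is exactly what the certainty data must satisfy to guarantee that a locally stable outcome arises. For symmetric, regular data it holds automatically. Barring zero drifts, the locally stable set is then the complete list of limit beliefs, for any number of types and any initial beliefs.

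Several questions remain open here. For general asymmetric data, we give no bound on the number of moves needed to verify reachability. We do not treat zero drifts, or environments in which some observation becomes arbitrarily unlikely. Nor do we claim that beliefs converge almost surely when $\Lambda$ is nonempty. That requires ruling out the mixed outcomes of Bohren and Hauser (2021), in which only some types' beliefs converge.

## A Appendix

### A.1 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Both $x_i$ and $y_i$ are strictly increasing. The times at which their signs differ therefore form an interval $I_i$, possibly empty. Number the nonempty intervals in order of their left endpoints $t_1\le t_2\le\cdots$.

At time $t_j$, one of the two coordinates concerned is nonnegative. The other is therefore at least $-\|x(t_j)-y(t_j)\|$, and it rises at rate at least $\underline g$. Hence
$$
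|I_j|\le\|x(t_j)-y(t_j)\|/\underline g .
$$
Outside these intervals, $u(\operatorname{sgn}x)=u(\operatorname{sgn}y)$. Inside them, the two vectors differ by at most $\bar g$. So
$$
\|x(t)-y(t)\|\le\delta+\bar g\sum_{j:\,t_j<t}|I_j| .
$$
Put $\delta_j=\delta+\bar g\sum_{l\le j}|I_l|$. The two displays give $\delta_j\le(1+\bar g/\underline g)\delta_{j-1}$. There are at most $k$ intervals, so the bound follows. Downward sweeps are handled by reflection.

Taking $y$ to be another sweep shows that $\varphi_t$ is Lipschitz, uniformly in $t$. It is also Lipschitz in $t$, which gives joint continuity.

For $t>0$, an upward sweep run backward is a downward sweep with speeds $u$ in place of $d$, and conversely. Hence $\varphi_t$ is a bijection, and its inverse is Lipschitz by the same bound. The case $t<0$ is analogous. ∎

**Proof of Lemma 2.** Any fixed initial belief is $n\cdot0+o(n)$. By induction on the number of moves, it suffices to prove the following. If a move of duration $t>0$ leads from $z$ to $z'$, then $\lfloor nt\rfloor$ repetitions of the corresponding observation lead from $nz+o(n)$ to $nz'+o(n)$.

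Fix $\epsilon>0$. By Assumption 3, choose $M>\bar g$ such that $\|g(o,x)-g(o,\operatorname{sgn}x)\|\le\epsilon$ for every $o$ whenever $\min_i|x_i|\ge M$.

*Sweeps.* Consider an upward sweep, and interpolate the beliefs linearly to obtain a path $y$. Its slopes lie in $[\underline g,\bar g]$. Each coordinate is in $(-M,M)$ at the start of at most $2M/\underline g+1$ steps. During every other step, the signs are constant and the integrand in Lemma 1 is at most $\epsilon$.

Compare $y$ with the sweep from $nz$, which is at $nz'$ at time $nt$. Lemma 1 applies with
$$
\delta\le o(n)+\epsilon nt+k\bar g\,(2M/\underline g+1).
$$
Since $\epsilon$ is arbitrary, the final error is $o(n)$. Downward sweeps are analogous.

*Shifts.* The segment from $z$ to $z'$ lies in $K_c$. So $\min_ic_ix_i\ge2\eta$ on it, for some $\eta>0$. Take $\epsilon t<\eta/2$ and $n$ large. By induction on $j\le nt$, the belief after $j$ steps is within $o(n)+\epsilon j$ of $nz+j\,g(o,c)$, and hence satisfies $\min_ic_ix_i\ge\eta n\ge M$. The final error is again $o(n)$. ∎

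**Proof of Lemma 3.** Let $c\in\Lambda$. Choose $\epsilon>0$ and $M_0>1$ such that $c_i\gamma_i(x)\ge\epsilon$ for all $i$ on the set $N=\{x:\min_ic_ix_i\ge M_0\}$. Put $\zeta=\epsilon/\bar g^2$ and
$$
V_t=\sum_i\exp\big(-\zeta(c_ix_{i,t}-M_0)\big).
$$
Hoeffding's lemma states that $Ee^{-\zeta Y}\le\exp(-\zeta EY+\zeta^2\bar g^2/2)$ whenever $|Y|\le\bar g$. So, while $x_t\in N$,
$$
E[V_{t+1}\mid x_t]\le\varrho V_t,\qquad \varrho=e^{-\epsilon^2/(2\bar g^2)}<1 .
$$

Let $\tau$ be the first exit time from $N$. The stopped process is a nonnegative supermartingale, and $V_\tau>1$ when $\tau<\infty$. Thus $P(\tau<\infty)\le V_0$. This is at most $1/2$ if $\min_ic_ix_{i,0}\ge M:=M_0+\zeta^{-1}\log(2k)$. Also $E[V_t\mathbf 1_{\{\tau>t\}}]\le\varrho^tV_0$, which is summable. Hence $V_t\to0$, and so $x_t\to c$, almost surely on $\{\tau=\infty\}$.

For the second claim, $x_{i,t}-\sum_{s<t}\gamma_i(x_s)$ is a martingale with bounded increments, so it is $o(t)$ almost surely. On the event $x_t\to c$, it follows that $c_ix_{i,t}/t\to c_i\gamma_i(c)<0$. This contradicts $c_ix_{i,t}\to\infty$. ∎

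**Proof of Lemma 4.** Let $q^*=(1,0,\dots,0)$. For $j<k$, let $p_j^*>0$ be the time that the upward part of the test path spends in $K_{c^j}$, and set $p_k^*=1$. Let $Z$ be the subspace on which the first $k$ components of $T$ vanish. Then $(p^*,q^*)\in Z$.

Given $q$ and $p_k$, the equations defining $Z$ determine $p_0,\dots,p_{k-1}$ successively and continuously, because every entry of $u$ is positive. Hence the points of $Z$ near $(p^*,q^*)$ with all $q_j>0$ form a nonempty, relatively open set $U\subset Z$.

For $(p,q)\in U$, sweep down for $q_0$ and up for $p_0$. This leads to $X^0$. Then, for $j=1,\dots,k$, sweep up for $p_j/2$, down for $q_j$, and up for $p_j/2$. We claim that stage $j$ leads from $X^{j-1}$ to $X^j$.

At $(p^*,q^*)$, the two intermediate points of the stage lie in $K_{c^j}$. Its two endpoints have the strict signs of $c^j$, except that $X^{j-1}_j=0$ and, for $j<k$, $X^j_{j+1}=0$. The strict signs persist nearby, and the zeros hold throughout $Z$. By convexity, the three segments lie in $K_{c^j}$ apart from these endpoints. They are therefore the stated sweeps, which proves the claim.

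Merging consecutive upward sweeps leaves $2k+2$ sweeps, so $X^k(U)\subset W_{2k+2}$. Since $T$ is onto, the linear map $X^k:Z\to\mathbb R^k$ is onto, and hence open. ∎

### A.2 Proof of Theorem 1, Part 3

Keep $\psi$ unchanged. Define
$$
\tilde g(o^\pm,x)=\varphi_{\pm1}(x)-x,\qquad
\tilde g(o,x)=\min\Big\{1,\frac{\min_i|x_i|}{2\bar g}\Big\}\,g(o,\operatorname{sgn}x)\quad\text{for }o\neq o^\pm .
$$
These functions are continuous. They equal $g(o,\operatorname{sgn}x)$ when $\min_i|x_i|\ge2\bar g$, and they satisfy Assumptions 1–3.

An observation $o^\pm$ produces a sweep. Any other observation changes each $x_i$ by at most $|x_i|/2$, so it produces a shift or leaves $x$ fixed. Every belief that occurs from the common prior is thus obtained from the origin by finitely many moves. Since $c$ is not reachable, beliefs never enter $K_c$, and $c$ does not arise.

For the second environment, let $M$ be given by Lemma 3 for $\tilde g$. Choose an integer $n$ with $n\underline g\ge M+\bar g$. Let $\chi\ge0$ be a continuous function supported in $[-1,1]^k$, with $\chi(0)=M+n\bar g$. Add $\chi(x)$ to $\tilde g_j(o^+,x)$ for each $j$ with $c_j=+1$. The certainty data are unchanged, and the assumptions hold with a larger upper bound.

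From the origin, one observation $o^+$ followed by $n$ observations $o^-$ gives $\min_ic_ix_i\ge M$. The paths in Lemma 3 avoid the support of $\chi$, so the lemma still applies and $c$ arises. ∎

### A.3 Proof of Theorem 3

The map $T$ in (1) is defined for any ordering of the types. Let $P_i$ and $Q_i$ be the sums of the $p_l$ and of the $q_l$ over the stages before type $i$ crosses. Let $P$ and $Q$ be the sums over all stages. This is an invertible linear change of variables. Write $Y_i$ for type $i$'s component among the first $k$ components of $T$.

Suppose that the data are symmetric, and that for some type $n$ the value $u_i(c)$ is $a_i$ when $c_n=-1$ and $b_i$ when $c_n=+1$. Then
$$
\begin{aligned}
X_i^k&=a_iP_n-b_iQ_n+b_i(P-P_n)-a_i(Q-Q_n)\\
&=(a_i-b_i)(P_n+Q_n)+b_iP-a_iQ .
\end{aligned}\tag{4}
$$

**Part 1.** On the test path, type $i$ starts its ascent at $-b_i$ and crosses at time $b_i/a_i$. So distinct ratios are necessary, and they exclude simultaneous crossings.

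Suppose that the ratios are distinct. We have $Y_i=a_iP_i-b_iQ_i$, and (4) holds with $n=i$. At most one type has $a_i=b_i$. If there is one, choose $P-Q$ to give $X_i^k$ any desired value, and choose $P_i$ to do the same for $Y_i$. For each other type, the map from $(P_i,Q_i)$ to $(Y_i,X_i^k)$ has determinant $a_i^2-b_i^2\ne0$. Hence $T$ is onto. This argument applies to every ordering.

**Part 2.** For each ordering, set $q=(1,0,\dots,0)$ and solve $Y=0$ for $p_0,\dots,p_{k-1}$. The solutions are rational functions of $u$ whose denominators are products of entries of $u$. Viewing $T$ as a matrix, define
$$
\Delta(u)=\prod_{\text{orderings}}\Big(\det(TT^{\top})\prod_{j=1}^{k-1}p_j\Big).
$$
This function is real analytic on $(0,\infty)^{k2^k}$.

If the test path has a simultaneous crossing, order the types by crossing time and break ties arbitrarily. The actual stage durations then solve $Y=0$, and some $p_j$ with $1\le j\le k-1$ is zero. If the path has no simultaneous crossing but $T$ is not onto, then $\det(TT^\top)=0$. Thus $\Delta(u)\neq0$ implies regularity.

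At independent data with distinct ratios, the equations give $P_i=b_i/a_i$ under every ordering. Each $p_j$ with $1\le j\le k-1$ is then a difference of two distinct ratios, and $T$ is onto by part 1. So $\Delta\ne0$ at all such data. The zero set of a nonzero real analytic function on a connected open set is relatively closed and has measure zero.

**Part 3.** By (2), $\Delta(u)$ is continuous on the convex set $\Pi$ and real analytic on its relative interior. It suffices to find one profile in $\Pi$ at which it is nonzero.

Let $\hat\pi^i$ put weight $\epsilon_i\in(0,1)$ on a single autarkic type $l$ and the remaining weight on $\theta_i$. The data are then independent, with
$$
a_i=\log\frac{\alpha_{il}}{1-\alpha_{il}}+\beta_i(-1),\qquad
b_i=\log\frac{1-\epsilon_i(1-\alpha_{il})}{1-\epsilon_i\alpha_{il}}+\beta_i(+1).
$$
Here $a_i$ does not depend on $\epsilon_i$, while $b_i$ is strictly increasing in it. So the $\epsilon_i$ can be chosen to make the ratios distinct, and then $\Delta\neq0$. ∎

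### A.4 Proofs from Section 4

**Proof of Theorem 4.** Put $\ell=\log\frac{\alpha}{1-\alpha}$. By (2), the data are symmetric and $u_1\equiv\ell$. For $i\ge2$, $u_i(c)$ equals $\ell$ if $c_{i-1}=-1$ and $\kappa_i\ell$ if $c_{i-1}=+1$. Therefore $\gamma_i(c)=f(c)u_i(c)-(1-f(c))d_i(c)$ has the sign of $\Gamma_i(c)$. By Theorem 2, it remains to check regularity. We keep the types numbered by level.

*Crossing times.* On the test path, $t_1=1$ and, for $i\ge2$,
$$
t_i=\begin{cases}\kappa_i&\text{if }\kappa_i\le t_{i-1},\\ 1-t_{i-1}(1/\kappa_i-1)&\text{otherwise.}\end{cases}
$$
The time $t_i$ is strictly increasing in $\kappa_i$, and $\kappa_i$ is strictly decreasing in $s_i$. Given $s_2,\dots,s_{i-1}$, at most $i-1$ values of $s_i$ make $t_i$ equal an earlier level's crossing time. So ties occur only on a null set. If $s_2<\dots<s_k$, then $t_i=\kappa_i$ for all $i$, and there are no ties.

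*Rank.* By (4), $X_1^k=\ell(P-Q)$ and, for $i\ge2$,
$$
X_i^k=\ell(1-\kappa_i)(P_{i-1}+Q_{i-1})+\kappa_i\ell P-\ell Q .
$$
The component $Y_i$ involves only $(P_i,Q_i)$ and, for $i\ge2$, possibly $(P_{i-1},Q_{i-1})$. Its coefficient on $P_i$ is positive and its coefficient on $Q_i$ is negative.

Choose $(P,Q)$ to set $X_1^k$. Then, for $i=1,\dots,k-1$ in turn, choose $(P_i,Q_i)$ to set $(Y_i,X_{i+1}^k)$. This is possible because the coefficient matrix has sign pattern $\begin{pmatrix}+&-\\+&+\end{pmatrix}$ and so is nonsingular. Finally, choose $P_k$ to set $Y_k$. Thus $T$ is onto. ∎

**Proof of Theorem 5.** Let $r_i(c)=d_i(c)/u_i(c)$. A mixture in which $L$ has frequency $f$ raises $x_i$ at $c$ if $f/(1-f)>r_i(c)$, and lowers it if the inequality is reversed. So some mixture points toward $c^*$ at $c$ if and only if $r_2(c)>\max\{r_1(c),r_3(c)\}$.

Put $h(m)=\log\frac{\alpha+m}{1-\alpha+m}$. By (2), $u_i(c)=h(m_i(c))+O(\varepsilon^2)$. Hence
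$$
\log r_i(c)=-\frac{h'(0)}{h(0)}\,\varepsilon\,(Bc)_i+O(\varepsilon^2),\qquad h'(0)<0<h(0).
$$
Now
$$
(Bc)_2-(Bc)_1=2c_1,\qquad (Bc)_2-(Bc)_3=-3c_1-2c_2+2c_3 .
$$
Neither expression vanishes at a stationary vector, and both are positive only at $c^*$. For small $\varepsilon$, therefore, a mixture points toward $c^*$ at $c^*$ and at no other stationary vector.

The true frequency of $L$ at $c^*$ is $\pi_A(1-\alpha)+\pi(\theta_1)+\pi(\theta_3)$. It can take any value in $(0,1)$ with all shares positive. Choose it so that its odds lie strictly between $\max\{r_1(c^*),r_3(c^*)\}$ and $r_2(c^*)$. Then $c^*\in\Lambda$.

All these inequalities are strict, so they persist on a neighborhood in $\Pi$. Almost every profile in that neighborhood is regular by Theorem 3, and Theorem 2 applies. ∎

### A.5 The Total Informativeness Rank with Three Types

Let $o^+$ and $o^-$ be the only observations, each with probability $1/2$. Let $\bar c=(-1,+1,+1)$, and specify the data as follows.

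| Stationary vector $c$ | $u(c)$ | $d(c)$ |
|---|---|---|
| $c_3=-1$ | $(1,1,1)$ | $(3,2,1)$ |
| $c_3=+1$, $c\neq\bar c$ | $(2,1,1)$ | $(2,1,1)$ |
| $c=\bar c$ | $(1,2,2)$ | $(2,1,1)$ |

Then $\gamma(\bar c)=(-\tfrac12,\tfrac12,\tfrac12)$, so $\bar c\in\Lambda$. At the all-negative vector, the three types react equally to $o^+$, and their reactions to $o^-$ are strictly ordered. Hence $\bar c$ is total informativeness ranked in the sense of Definition 3 of Bohren and Hauser (2017).

Consider the set
$$
\{x:\ x_1-2x_2+\min(x_3,0)=0\},
$$
which contains the origin. On this set, $x_3\ge0$ implies $x_1=2x_2$. So the set misses $K_{\bar c}$, and a sweep within it never uses the third row of the table. The velocities in the first two rows preserve the set. With only two observations, every shift is a sweep.

Thus $\bar c$ is not reachable. By Theorem 1, there is an environment with these data in which it does not arise from the common prior.
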